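# Mutual Equilibrium: How Shared Gradient Noise Sets the Angle Between Neurons in a High-Dimensional Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay can drive neurons into a rotational equilibrium in which they all turn at the same speed. This study asks what angle two such neurons keep between each other. We answer for a two-layer network with normalized neurons, Gaussian inputs and pure-noise output gradients, letting the dimension and batch size grow before the number of steps. Once a sign-symmetric elementwise optimizer reaches a steady state, the cosine of the angle converges to the extinction probability of a branching process built from the activation and the optimizer. We prove that SGD with momentum, AdamW and Lion reach such a state when the product of learning rate and weight decay is small enough. Under SGD with momentum, two ReLU neurons settle 74.0° apart, or 37.8° apart if they share fixed outgoing weights. From independent initial weights, no optimizer in our class brings them closer. Softplus neurons merge under SGD but not under Lion. For ReLU neurons with a shared readout, we also treat non-Gaussian inputs without dominant directions, and a classification task at finite size.

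## 1 Introduction

The direction of a neuron's weight vector $\omega$ decides which feature it computes. Kosson et al. (2024) modeled training as a random walk and used it to predict the speed $\angle(\omega_t,\omega_{t+1})$ at which this direction changes. For several optimizers, weight decay makes the speed equal across neurons, which they call *balanced rotation*.

Equal speeds do not tell us whether the neurons compute different features. A layer could spread over the sphere or travel as a single point, and each neuron would show the same norm and angular update. We therefore study the ***mutual angle*** $\angle(\omega_t,\omega_t')$ between two neurons.

One might expect this angle to be 90°, as for independent walks in high dimension. However, the neurons see the same minibatches, so similar weights produce similar gradients. Weight decay then replaces the old weights with those gradients. We call the fixed point of this feedback ***mutual equilibrium***.

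Synchronization by common noise is classical for continuous-time flows on spheres (Raimond, 1999), and branching processes have been used to describe correlations across depth (Liang & Tran-Bach, 2022). Our analysis concerns discrete optimizers with memory and nonlinear updates, with both layers trained. Appendix A discusses earlier work further. Our contributions are:

- Deriving an exact recursion for the mutual angle in a two-layer Gaussian random walk, in the limit of large dimension and batch size. It covers sign-symmetric elementwise optimizers with arbitrary schedules and gives sharp lower bounds on the angle.
- Identifying the steady-state cosine in this limit as an extinction probability, with a necessary and sufficient condition for neurons to merge.
- Proving that SGD with momentum (SGDM), AdamW and Lion reach a steady state in this limit for small enough $\eta\lambda$, and showing that Lion differs qualitatively from the other two.
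- Extending the shared-readout ReLU result to non-Gaussian inputs for SGDM, and to a task with signal, over exponentially long times, for plain SGD.

## 2 Preliminaries

**The Random Walk:** A hidden unit has incoming weights $\omega\in\mathbb R^C$ and outgoing weights $a\in\mathbb R^C$. It adds $a\,\varphi(\langle\theta,x\rangle)$ to the network output $f(x)$, where $\theta=\omega/\|\omega\|$. The activation $\varphi$ is Lipschitz and not affine.

As in the simple system of Kosson et al., each step samples fresh inputs $x_b$ and output gradients $\delta_b$. They are the rows of independent standard Gaussian matrices $X,\Delta\in\mathbb R^{B\times C}$. For the loss $B^{-1/2}\sum_b\langle\delta_b,f(x_b)\rangle$, the gradients are

$$
g=\frac{\|a\|}{\|\omega\|}\,\frac{(I-\theta\theta^\top)X^\top e}{\sqrt B},\qquad 
g^{\rm out}=\frac{\Delta^\top\varphi(X\theta)}{\sqrt B},\qquad 
e=\varphi'(X\theta)\odot\frac{\Delta a}{\|a\|}. \tag{1}
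$$

These do not involve the other units, so it suffices to follow two units $(\omega,a)$ and $(\omega',a')$. Initially, the coordinates of $(\omega,\omega')$ are i.i.d. standard Gaussian pairs with correlation $q_0\in[0,1)$. Independently, those of $(a,a')$ have correlation $\rho_0\in[0,1]$.

The outgoing weights are either ***trained*** or ***frozen***. We call them ***shared*** if they are frozen with $\rho_0=1$. This case also describes one neuron in two runs that differ only in its initial incoming weights.

**Elementwise Optimizers:** Such an optimizer computes each coordinate of a parameter as $p_t=\Phi_t(p_0,g_0,\dots,g_{t-1})$. We require each $\Phi_t$ to be odd, continuous almost everywhere, of at most linear growth, and not almost everywhere zero. SGDM, AdamW, Adam+$\ell_2$ and Lion qualify, with arbitrary schedules for the learning rate $\eta>0$ and weight decay $\lambda$. The outgoing weights have their own optimizer $\tilde\Phi_t$, and freezing them means $\tilde\Phi_t=p_0$. For constant hyperparameters we write $\epsilon=\eta\lambda$ and $\gamma=1-\epsilon$.

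**Hermite Spectra:** Let $F\ne0$ be a square-integrable function of independent standard Gaussians $Z_j$, with orthonormal Hermite coefficients $\hat F_n$. Its ***spectrum*** is the probability distribution $\hat F_n^2/\mathbb E F^2$ on finitely supported multi-indices $n$. If the pairs $(Z_j,Z'_j)$ are independent with correlations $c_j$, Mehler's formula (O'Donnell, 2014, Ch. 11) gives

$$
\frac{\mathbb E[F(Z)F(Z')]}{\mathbb E F^2}=S_F(c):=\sum_n\frac{\hat F_n^2}{\mathbb EF^2}\prod_j c_j^{n_j}. \tag{2}
$$

Thus $S_F$ is a probability generating function. If $F$ is odd, it has no constant term, so

$$
0\le S_F(c)\le\sup_j c_j\qquad\text{when all }c_j\in[0,1]. \tag{3}
$$

We also use $\mathbb E\|\nabla F\|^2=\sum_n|n|\hat F_n^2$. Set $k_0=S_\varphi$ and $k_1=S_{\varphi'}$. Both are nonconstant, and hence below 1 on $[0,1)$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. Moments of $\varphi$ and its derivatives refer to a standard Gaussian argument.

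## 3 Analysis

We first reduce the mutual angle to a scalar recursion and then find its limit. Table 1 collects the results for specific optimizers.

### 3.1 Branching Model for the Angle

A typical coordinate of one unit is described by

$$
W_t=\Phi_t(W_0,\sigma_0\xi_0,\dots,\sigma_{t-1}\xi_{t-1}),\qquad 
A_t=\tilde\Phi_t(A_0,\|\varphi\|_2\zeta_0,\dots,\|\varphi\|_2\zeta_{t-1}).
$$

Here $W_0,A_0,\xi_j,\zeta_j$ are independent standard Gaussians, and

$$
s_t=\|W_t\|_2,\qquad r_t=\|A_t\|_2,\qquad \sigma_t=\|\varphi'\|_2\,r_t/s_t .
$$

Write $H_t=S_{W_t}$ and $\tilde H_t=S_{A_t}$.

**Theorem 1.** *Fix $t$ and let $B,C\to\infty$ in any manner. In probability, $\|\omega_t\|/\sqrt C\to s_t$, $\cos\angle(\omega_t,\omega_t')\to q_t$ and $\cos\angle(a_t,a'_t)\to\rho_t$, where*

$$
\begin{aligned}
q_t&=H_t(q_0;c_0,\dots,c_{t-1}), & c_j&=\rho_j\,k_1(q_j),\\
\rho_t&=\tilde H_t(\rho_0;d_0,\dots,d_{t-1}), & d_j&=k_0(q_j).
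\end{aligned}\tag{4}
$$

The proof is in Appendix B. Equation (4) composes generating functions, so it describes a family tree that grows backward in time:

- A weight has children among its earlier gradients and its initial value, drawn from the spectrum of the optimizer.
- An incoming gradient has one outgoing weight and a $k_1$-distributed number of incoming weights as children.
- An outgoing gradient has a $k_0$-distributed number of incoming weights as children.

When $q_0=\rho_0=0$, the cosine $q_t$ is the probability that this tree dies out before it reaches the initialization. The recursion also limits what any optimizer can do.

**Corollary 2.** *Let $q_0=0$. For all elementwise optimizers and all $t$, $q_t$ is at most the smallest fixed point of $k_1$ in $[0,1]$. If also $\rho_0=0$, it is at most the smallest fixed point of the product $k_0k_1$.*

*Proof.* Call the fixed point $p$. In the first case, $q_j\le p$ gives $c_j\le k_1(p)=p$, and (3) closes the induction. In the second, the bounds $q_j\le p$ and $\rho_j\le k_0(p)$ give $c_j\le p$ and $d_j\le k_0(p)$, and (3) preserves both. ∎

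We will see that SGDM attains both bounds as $t\to\infty$.

### 3.2 The Equilibrium Angle

Extend the noise to negative times. We say the incoming weights reach a ***steady state*** if some nonzero $F$ satisfies

$$
\|W_t-F(\xi_{t-1},\xi_{t-2},\dots)\|_2\to0 .
$$

We then define $h(c)=S_F(c,c,\dots)$. This is the correlation of two steady-state weights whose gradients have correlation $c$. Since $F$ is odd, $h(c)\le c$ on $[0,1]$. Define $\tilde h$ in the same way for trained outgoing weights, and put $\tilde h\equiv\rho_0$ for frozen ones.

**Theorem 3.** *Suppose the incoming weights reach a steady state, and the outgoing weights do too or are frozen. Then $q_t\to q^*$ and $\rho_t\to\tilde h(k_0(q^*))$, where $q^*$ is the smallest fixed point in $[0,1]$ of*

$$
G(q)=h\big(\tilde h(k_0(q))\,k_1(q)\big). \tag{5}
$$

*For trained or shared outgoing weights, $q^*$ is the extinction probability of the Galton–Watson process with generating function $G$. In these cases the neurons merge ($q^*=1$) if and only if*

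$$
h'(1)\left(\tilde h'(1)\,\frac{\mathbb E\varphi'^2}{\mathbb E\varphi^2}+\frac{\mathbb E\varphi''^2}{\mathbb E\varphi'^2}\right)\le1. \tag{6}
$$

*Here $\mathbb E\varphi''^2=\infty$ if $\varphi'$ has no square-integrable weak derivative.*

*Proof.* **Shape of $G$:** The function $G$ is a power series with nonnegative coefficients and $G(1)\le1$.

It is not the identity. Otherwise the inner function $k=(\tilde h\circ k_0)k_1$ would vanish at 0, and $q=h(k(q))\le k(q)\le q$ would force $k(q)=q$. With trained outgoing weights this is impossible, since a product of two nonconstant generating functions has a term of degree at least 2. With frozen ones it makes $\varphi'(z)$ a nonzero multiple of $z$, which contradicts the Lipschitz assumption.

By convexity, $G(q)>q$ on $[0,q^*)$ and $G(q)<q$ on $(q^*,1)$.

**Limit Points:** Index the noise by its lag. Convergence in $L^2$ implies that the spectrum of $W_t$ converges to that of $F$ in total variation. Each multi-index involves finitely many lags, so

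$$
h(\liminf c_t)\le\liminf q_t\le\limsup q_t\le h(\limsup c_t).
$$

The same holds for $\rho_t$, $d_t$ and $\tilde h$. Hence $\underline q=\liminf q_t$ and $\bar q=\limsup q_t$ satisfy $\underline q\ge G(\underline q)$ and $\bar q\le G(\bar q)$. It follows that $\underline q\ge q^*$, and that $\bar q\le q^*$ or $\bar q=1$.

**Excluding $\bar q=1$:** Suppose $q^*<1$ and fix $p\in(q^*,1)$. Since $G(p)<p$, we can choose $\tilde p\le1$ with $h(\tilde p\,k_1(p))<p$, taking $\tilde p>\tilde h(k_0(p))$ in the trained case and $\tilde p=\rho_0$ in the frozen case. For all $t\ge t_0$, with $t_0$ large enough,

$$
H_t\big(q_0;\tilde pk_1(p),\dots,\tilde pk_1(p)\big)\le p,\qquad 
\tilde H_t\big(\rho_0;k_0(p),\dots,k_0(p)\big)\le\tilde p. \tag{7}
$$

Both left sides are convex along the segment from $(p,\tilde p)$ to $(1,1)$ and are at most 1 at its end. So (7) holds along the whole segment, with the same $t_0$.

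By (3) and induction, every $q_j$ is below 1, and so are $c_j$ and $d_j$. Move $(p,\tilde p)$ along the segment, keeping $p<1$, until $c_j\le\tilde pk_1(p)$ and $d_j\le k_0(p)$ for all $j<t_0$. Induction with (7) then gives $q_t\le p$ and $\rho_t\le\tilde p$ for all $t\ge t_0$. Thus $q_t\to q^*$, and the limit of $\rho_t$ follows.

**Merging:** For a probability generating function other than the identity, the smallest fixed point is the extinction probability, and it equals 1 exactly when $G'(1)\le1$ (Harris, 1963). The chain rule and the gradient identity in §2 give (6). ∎

### 3.3 SGDM vs AdamW vs Lion

The steady state is not automatic, because the gradient scale $\sigma_t$ depends on the weight norm. We verify it for three optimizers. As in the analysis of Kosson et al., AdamW is taken without its stabilizing constant and bias correction. For AdamW we also assume $\beta_1^2<\beta_2$.

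Lion takes the sign of a filtered gradient, with coefficients $l_0=1-\beta_1$ and $l_i=\beta_1(1-\beta_2)\beta_2^{i-1}$ for $i\ge1$. Let $L_j=\sum_i l_il_{i+j}/\sum_i l_i^2$.

**Theorem 4.** *Use constant hyperparameters with $0<\epsilon<1$, and let the outgoing weights be frozen or trained by the same optimizer. SGDM reaches a steady state. AdamW and Lion do so when $\epsilon\le\epsilon_0(\beta_1,\beta_2)$. Trained outgoing weights reach one with $\tilde h=h$. Moreover:*

1. *For SGDM, $h(c)=c$.*
2. *For AdamW with $\beta_2$ close enough to 1, there is an absolute constant $K$ such that $h(c)\ge(1-K(1-\beta_2))c$ on $[0,1]$ and $h'(1)\le1+K(1-\beta_2)$.*
3. *For Lion,*

$$
h(c)=\frac{\arcsin c+2\sum_{j\ge1}\gamma^j\arcsin(cL_j)}{\pi/2+2\sum_{j\ge1}\gamma^j\arcsin L_j}. \tag{8}
$$

The proofs are in Appendices C and D. For SGDM, the equilibrium angle is independent of the learning rate, weight decay and momentum. For Lion, the term $\arcsin c$ makes $h'(1)$ infinite, so (6) fails for every activation in our class.

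**Table 1:** Equilibrium angles under the assumptions of Theorem 4, with $\beta_2$ close to 1 for AdamW. The entries are derived in §5.

| Activation, outgoing weights | SGDM | AdamW | Lion |
|---|---|---|---|
| ReLU, shared | $37.8^\circ$ | SGDM value $+\,O(1-\beta_2)$ | larger than SGDM |
| ReLU, trained | $74.0^\circ$ | SGDM value $+\,O(1-\beta_2)$ | larger than SGDM |
| Softplus, shared or trained | $0^\circ$ | $0^\circ$ | positive |
| Any with $\mathbb E\varphi=0$, trained | $90^\circ$ | $90^\circ$ | $90^\circ$ |

## 4 Beyond the Gaussian Random Walk

Let $\vartheta^*\approx37.8^\circ$ be the root of $\cos\vartheta=1-\vartheta/\pi$ in $(0,\pi/2)$. This is the first entry of Table 1. We now relax the assumptions behind it in two ways.

**General Inputs:** Let $x$ have second moment matrix $\Sigma$, and let $\tilde x$ be an independent copy. Its coordinates may be dependent and non-Gaussian. We assume that, as $C\to\infty$,

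$$
\frac{\operatorname{tr}\Sigma^4}{(\operatorname{tr}\Sigma^2)^2}\to0,\qquad
\frac{x^\top\Sigma x}{\operatorname{tr}\Sigma^2}\to1\ \text{in probability},\qquad
\frac{\mathbb E\langle x,\tilde x\rangle^4}{(\operatorname{tr}\Sigma^2)^2}=O(1). \tag{9}
$$

**Theorem 5.** *Assume (9). Start two unnormalized neurons from independent $N(0,\Sigma)$ weights. Train them by SGDM with $0<\epsilon<1$ on $B^{-1/2}\sum_b\delta_b\operatorname{ReLU}(\langle\omega,x_b\rangle)$, using the same fresh inputs and independent scalars $\delta_b\sim N(0,1)$. As $B,C\to\infty$, the fraction of inputs on which exactly one neuron is active converges in probability. Its limit tends to $\vartheta^*/\pi\approx21.0\%$ as $t\to\infty$.*

**Learning at Finite Size:** Now let $x\sim N(0,I_C)$ carry a label $y\in\{\pm1\}$. Assume $\mathbb E[y\mid x]$ is an odd function of $\langle u,x\rangle$ for a unit vector $u$, with $\mu=\mathbb E[y\langle u,x\rangle]\ge0$. Train two neurons by plain SGD with weight decay on the same fresh batches, with loss $-B^{-1}\sum_b y_b\operatorname{ReLU}(\langle\theta,x_b\rangle)$. Start them orthogonal to each other and to $u$, at the random walk equilibrium norm $(\eta C/(4\lambda B))^{1/4}$. The signal strength is $\nu=\mu\sqrt{B/(\epsilon C)}$.

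**Theorem 6.** *Fix $\nu\ge0$ and define $\psi,\vartheta\in(0,\pi/2]$ by*

$$
\cos\psi=\nu\sin^2\psi,\qquad 1-\cos\vartheta=\frac{\vartheta}{\pi}\sin^2\psi. \tag{10}
$$

*There are $K,\epsilon_0>0$, and for each $\epsilon\in(0,\epsilon_0]$ a constant $c>0$, with the following property. If $n=\min(B,C)\ge1/c$, then with probability at least $1-e^{-cn}$,*

$$
|\angle(\omega_t,u)-\psi|+|\angle(\omega_t,\omega'_t)-\vartheta|\le K\epsilon
\qquad\text{for all } K\epsilon^{-1}\log\epsilon^{-1}\le t\le e^{cn}.
$$

Without signal, (10) gives $\vartheta=\vartheta^*$. With a strong signal it gives $\vartheta\approx2\psi^2/\pi$, so the mutual angle is quadratic in the angle to the target. The two theorems are proved in Appendices E and F.

## 5 Examples & Discussion

**ReLU:** For $q=\cos\vartheta$, the kernels are $k_1=1-\vartheta/\pi$ and $k_0=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi$ (Cho & Saul, 2009). Under SGDM, shared outgoing weights give $G=k_1$ and $q^*\approx0.790$. Two runs that see the same data therefore stay $37.8^\circ$ apart long after their initial weights have decayed.

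Trained outgoing weights give $G=k_0k_1$ and $q^*\approx0.276$, or $74.0^\circ$. For a layer of any fixed width, the matrix of cosines tends to $(1-q^*)I+q^*\mathbf 1\mathbf 1^\top$. The limiting stable rank of the weight matrix is thus at most $1/q^*<3.7$, although its rotation is balanced.

For AdamW, Theorem 4 lowers $G$ by $O(1-\beta_2)$ uniformly. The SGDM map is convex with $G'(q^*)<1$, so the fixed point moves by the same order. For Lion, $h(c)<c$ on $(0,1)$, which strictly lowers the fixed point.

**Softplus:** Here $\varphi'$ is the logistic function, so $\mathbb E\varphi'=1/2$ and $0\le\varphi''\le1/4$. This gives $1/4\le\mathbb E\varphi'^2\le5/16$. Also $\mathbb E\varphi^2\ge(\mathbb E\varphi)^2+(\mathbb E\varphi')^2\ge\log^22+1/4$. The two ratios in (6) are therefore at most $0.43$ and $0.25$. Neurons merge under SGDM, and under AdamW when $\beta_2$ is close to 1.

**The Benefit of Centering:** If $\mathbb E\varphi=0$ and the outgoing weights are trained, then $G(0)=0$ and the neurons become orthogonal. Subtracting a constant from softplus thus moves the equilibrium from $0^\circ$ to $90^\circ$. Frozen orthogonal outgoing weights also give $90^\circ$. That case is the analogue of the simple system of Kosson et al., where each neuron receives its own independent output gradient.

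**Limitations:** Theorems 1 to 5 take $B,C\to\infty$ before $t\to\infty$. At finite size, units that coincide exactly stay together, and even Theorem 6 says nothing beyond exponential times. We do not compute $\epsilon_0$ in Theorem 4. We also do not prove a steady state for Adam+$\ell_2$, so Theorem 3 is conditional for that optimizer. Deep networks and non-elementwise optimizers are outside our analysis, and we report no experiments.

## 6 Conclusion

In the random walk we studied, equilibrium fixes the angles between neurons as well as their speeds. The speeds depend on the learning rate and weight decay, while the angles are set by the Hermite spectra of the activation and the optimizer. Balanced rotation is compatible with merged, partly aligned and orthogonal neurons, and Theorem 3 determines which occurs.

## A Expanded Related Work

**Equilibrium:** Van Laarhoven (2017) and Wan et al. (2021) describe equilibrium norms and effective step sizes under weight decay. Kosson et al. (2024) treat several optimizers at the level of neurons. Wen et al. (2026) obtain equilibrium formulas for AdamW and Muon from update autocorrelations. These results concern one weight vector or matrix at a time.

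**Common Noise:** With shared outgoing weights, the small-step analogue of our SGD walk is an isotropic flow on a sphere. Merging and separation in such flows were studied by Raimond (1999) and, for rough fields, by Le Jan & Raimond (2002). Engel & Shalova (2026) treat a random quadratic potential. The existence of both behaviors in that special case is therefore not new. We add the high-dimensional equilibrium angle for discrete optimizers and trained outgoing weights, along with bounds over the whole optimizer class.

**Merging and Separation in Training:** Chen et al. (2023) show that gradient noise can attract networks to sets where neurons coincide, and Xu et al. (2026) analyze condensation under weight decay. Zhao et al. (2026) study nearly identical ReLU units whose separation depends on rare gate disagreements, a finite-batch effect that our limit removes. Kwok et al. (2025) observe that runs with identical minibatches can diverge.

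**Techniques:** The kernels $k_0,k_1$ are normalized dual activations (Daniely et al., 2016). Poole et al. (2016) iterate such maps through depth, and Liang & Tran-Bach (2022) read the iteration as a branching process. We borrow that reading and apply it to training time and to the optimizer. Overlap recursions for online SGD appear in Saad & Solla (1995) and Ben Arous et al. (2022). Gaussian conditioning and convex overlap maps also appear in Bolthausen (2014).

## B The High-Dimensional Limit

We prove Theorem 1 by induction. The hypothesis at time $t$ is that, for each $j<t$, the $C\times2$ matrix $[g_j,g'_j]$ is within $o_P(\sqrt C)$ in Frobenius norm of an ideal matrix. The ideal matrix has i.i.d. centered Gaussian rows with variance $\sigma_j^2$ and correlation $c_j$, and is independent of everything before step $j$. The outgoing gradients satisfy the same hypothesis with $\|\varphi\|_2^2$ and $d_j$.

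**Weights:** Under the hypothesis, the empirical law of the rows of $[\omega_0,\omega_0',g_0,g'_0,\dots,g_{t-1},g'_{t-1}]$ converges in probability to the ideal Gaussian law, in the quadratic Wasserstein distance. Each unit's marginal has a density. Since $\Phi_t$ is continuous almost everywhere and has linear growth, the empirical second moments of $[\omega_t,\omega_t']$ converge. Equation (2) identifies the limits as $s_t^2$ and $s_t^2q_t$. The same argument gives $r_t$ and $\rho_t$.

**Gradients:** Condition on the past, and let $\Pi$ project onto a plane containing $\omega_t$ and $\omega_t'$. The vectors $e,e'$ in (1) depend only on $X\Pi$ and $\Delta$. With $X^\circ$ an independent copy of $X$, the matrix $\tilde X=X(I-\Pi)+X^\circ\Pi$ is standard Gaussian and independent of $e,e'$ and the past. We have

$$
(I-\theta\theta^\top)X^\top e=\tilde X^\top e-\Pi X^{\circ\top}e+(I-\theta\theta^\top)\Pi X^\top e .
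$$

Each $e_b$ is centered given the inputs. The last two terms are therefore sums of $B$ independent centered vectors with bounded second moments, and they contribute $O_P(1)$ to (1).

Next, $B^{-1/2}\tilde X^\top[e,e']=\Xi M^{1/2}$, where $M=B^{-1}[e,e']^\top[e,e']$ and $\Xi$ is a standard Gaussian matrix independent of the past. (Enlarge the probability space if $M$ is singular.) Chebyshev's inequality and continuity of $k_1$ give

$$
M\to\|\varphi'\|_2^2\begin{pmatrix}1&c_t\\c_t&1\end{pmatrix}
$$

in probability. Since $\|a_t\|/\|\omega_t\|\to r_t/s_t$ for both units, the hypothesis holds for $[g_t,g'_t]$. For the outgoing gradients, $\Delta$ is already independent of $\varphi(X\theta)$ and $\varphi(X\theta')$, so the last step applies directly. ∎

## C SGDM Equilibrium

The update is $m_t=\alpha m_{t-1}+g_t+\lambda p_t$ and $p_{t+1}=p_t-\eta m_t$, with $0\le\alpha<1$. Both roots of $z^2-(1+\alpha-\epsilon)z+\alpha$ lie in the open unit disc. Hence

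$$
W_t=\kappa_tW_0-\sum_{j=1}^t b_j\sigma_{t-j}\xi_{t-j},
$$

where $\kappa_t$ and $b_j$ decay geometrically, $b_1=\eta$ and $b_2=\eta(1+\alpha-\epsilon)\ne0$. If $\sigma_t$ has a positive limit, there is a steady state with linear $F$, so $h(c)=c$. This covers the outgoing weights, whose gradient scale is constant, and shows that $r_t$ converges geometrically to a positive limit.

It remains to show that $s_t$ has a positive limit. A suitable constant multiple $x_t$ of $s_t^2$ satisfies

$$
x_t=e_t+\sum_{j=1}^t\frac{P_{t,j}}{x_{t-j}} .
$$

The coefficients are nonnegative, and $P_{t,\cdot}$ converges in $\ell_1$ to a probability vector $P$ with $P_1,P_2>0$. The error $\delta_t=e_t+|\sum_jP_{t,j}-1|$ decays geometrically.

Let $M_t=\max_{j\le t}\max(x_j,1/x_j)$. For large $t$ we have $M_t\le M_{t-1}/(1-\delta_t)$, so $M_t$ is bounded. The upper and lower limits of $x_t$ satisfy $\bar x\le1/\underline x$ and $\underline x\ge1/\bar x$, which gives $\bar x\underline x=1$.

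Take a subsequence with $x_t\to\bar x$. Equality in the first bound forces $x_{t-1}\to\underline x$ and $x_{t-2}\to\underline x$. Equality in the second bound at time $t-1$ then forces $x_{t-2}\to\bar x$. Hence $\bar x=\underline x$. ∎

## D AdamW and Lion Equilibrium

Both optimizers have the form $W_{t+1}=\gamma W_t-\eta u_t$, with $\beta_1,\beta_2\in(0,1)$. Put $g_t=\sigma_t\xi_t$, and $\sigma_t=0$ for $t<0$. Lion uses $u_t=\operatorname{sign}(\sum_il_ig_{t-i})$, and AdamW uses

$$
u_t=\frac{(1-\beta_1)\sum_i\beta_1^ig_{t-i}}{\sqrt{v_t}},\qquad v_t=(1-\beta_2)\sum_i\beta_2^ig_{t-i}^2 .
$$

In D.1 and D.2, the constants $c,K>0$ depend only on $\beta_1,\beta_2$, and $\epsilon\le1/2$. We have $|u_t|\le K$. For AdamW this follows from Cauchy–Schwarz and $\beta_1^2<\beta_2$.

### D.1 Bounds on the Norm

Index the noise by lag, as $Z_0,Z_1,\dots$. If the scales are bounded and converge lag by lag to positive limits, then the series defining $u_t$ converge in probability, and $u_t$ converges in $L^2$. In particular, $\sigma_t\to\sigma>0$ gives a steady state

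$$
F=-\eta\sum_{j\ge0}\gamma^j\,u(Z_j,Z_{j+1},\dots). \tag{11}
$$

It is nonzero because the update covariances computed below are nonnegative. This settles the outgoing weights, so $r_t\to r>0$. We must show that $s_t$ has a positive limit.

Let $\Gamma_{t,j}=\mathbb E[u_tu_{t-j}]$. For Lion, Sheppard's formula expresses it as $2/\pi$ times the arcsine of the correlation of the two filtered gradients. For AdamW, flipping the sign of one gradient removes the cross terms and leaves

$$
\Gamma_{t,j}=(1-\beta_1)^2\sum_{i\ge0}\beta_1^{2i+j}\,\mathbb E\frac{g_{t-j-i}^2}{\sqrt{v_tv_{t-j}}}. \tag{12}
$$

In both cases $\Gamma_{t,j}\ge0$, and

$$
s_{t+1}^2=\gamma^2s_t^2+\eta^2R_t,\qquad R_t=\Gamma_{t,0}+2\sum_{j=1}^t\gamma^j\Gamma_{t,j}. \tag{13}
$$

Put $V_t=(1-\beta_2)\sum_i\beta_2^i\sigma_{t-i}^2$. Then $R_t\ge c\sigma_t^2/V_t$. For Lion this follows from $\Gamma_{t,0}=1$, and for AdamW from $\mathbb E[g_t^2/v_t]\ge(\mathbb E|g_t|)^2/V_t$.

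Since $r_t$ is bounded above and below, the AM–GM inequality in (13) gives $s_{t+1}^2\ge c'\min_{j\le t}s_j$, with $c'>0$ independent of $t$. Thus $\inf_ts_t\ge\min(1,c')$. Also $s_t\le1+K\eta/\epsilon$.

Let $\underline s=\liminf s_t$, and take a subsequence with $s_{t+1}\to\underline s$. Because $s_t\le s_{t+1}/\gamma$, we have $\liminf\sigma_t^2/V_t\ge\gamma^2$ along it. Equation (13) then gives $\underline s^2\ge\gamma^2\underline s^2+c\gamma^2\eta^2$, that is,

$$
\eta^2/\underline s^2\le K\epsilon. \tag{14}
$$

Define $D=\limsup|\log(s_{t+1}/s_t)|$. The bounds $\gamma s_t\le s_{t+1}\le\gamma s_t+K\eta$ and (14) show that $D\le K\sqrt\epsilon$.

### D.2 Convergence of the Norm

Let $\bar R$ be the value of $R_t$ for a constant scale and an infinite past. We claim that, once $D$ is small enough in terms of $\beta_1,\beta_2$,

$$
\limsup|R_t-\bar R|\le KD. \tag{15}
$$

Pass to any subsequence on which $\sigma_{t-i}/\sigma_t\to\hat\sigma_i$ for every $i$. Then $|\log\hat\sigma_i|\le iD$. By scale-invariance of $u_t$ and dominated convergence, $R_t$ tends to its value for the scales $\hat\sigma$. It suffices to show that $\sum_j|\Gamma_j(\hat\sigma)-\Gamma_j(1)|\le KD$.

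**Lion:** The term $j=0$ is unchanged. For $j\ge1$, the correlation of the filtered gradients is

$$
\frac{\sum_il_il_{i+j}\hat\sigma_{i+j}^2}{\big(\sum_il_i^2\hat\sigma_i^2\,\sum_il_i^2\hat\sigma_{i+j}^2\big)^{1/2}}=L_j\,e^{O((1+j)D)},
$$

because $l_i$ decays geometrically. Here $L_j=L_1\beta_2^{j-1}$ and $L_1<1$. For small $D$, these correlations stay in a fixed interval on which arcsine is Lipschitz, and their changes sum to $O(D)$.

**AdamW:** The ratio of $v$ at lag $j$ to its constant-scale value is a weighted mean of the numbers $\hat\sigma_{i+j}^2$. By Jensen's inequality, this ratio and its reciprocal are both at most $e^{2jD}\Lambda_j$, where

$$
\Lambda_j=\frac{\sum_i\beta_2^ie^{2iD}Z_{i+j}^2}{\sum_i\beta_2^iZ_{i+j}^2}\ge1 .
$$

The denominator dominates a multiple of $\chi^2_n$ for every $n$, so its reciprocal has all moments. Hence $\|\Lambda_j-1\|_2\le KD$.

Each integrand in (12) differs from its constant-scale version by a factor of at most $e^{3(i+j)D}\sqrt{\Lambda_0\Lambda_j}$ in either direction. The constant-scale version is bounded in $L^2$. By Cauchy–Schwarz, the expectation changes by at most $KD(1+i+j)e^{3(i+j)D}$. Summing against $\beta_1^{2i+j}$ proves (15).

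**Conclusion:** Put $x^*=\eta^2\bar R/(1-\gamma^2)$. Equations (13) and (15) give

$$
\limsup|s_t^2-x^*|\le\frac{K\eta^2D}{1-\gamma^2},\qquad \limsup|s_{t+1}^2-s_t^2|\le2K\eta^2D .
$$

The second bound and (14) imply $D\le K\epsilon D$. For small $\epsilon$ this forces $D=0$, and the first bound gives $s_t^2\to x^*>0$.

### D.3 The Optimizer Spectra

**Lion:** Drive two copies of (11) by noise with correlation $c$. Their updates at lag distance $j$ have covariance $(2/\pi)\arcsin(cL_j)$. Therefore

$$
\mathbb E[F(Z)F(Z')]=\frac{2\eta^2}{\pi(1-\gamma^2)}\sum_{j\in\mathbb Z}\gamma^{|j|}\arcsin(cL_{|j|}).
$$

Dividing by the value at $c=1$ gives (8).

**AdamW:** Constants are now absolute. Write

$$
v_{(j)}=(1-\beta_2)\sum_{k\ge j}\beta_2^{k-j}Z_k^2,\qquad b_{ij}=\gamma^j(1-\beta_1)\beta_1^{i-j}\mathbf 1_{j\le i}.
$$

Up to a constant factor, $F=\sum_iZ_iT_i$ with $T_i=\sum_jb_{ij}v_{(j)}^{-1/2}$. Each term is a discounted form of the Total Update Contribution of Kosson et al. We compare $F$ with $F_{\rm lin}=\sum_iw_iZ_i$, where $w_i=\sum_jb_{ij}$.

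For $\beta_2$ close to 1, each $v_{(j)}$ dominates $\chi_n^2/(8n)$ with $n=\lfloor1/(1-\beta_2)\rfloor$, so its sixth inverse moment is bounded. It has mean 1 and variance at most $2(1-\beta_2)$. Hypercontractivity and Hölder's inequality then give $\|v_{(j)}^{-1/2}-1\|_2^2\le K(1-\beta_2)$. Hence $\|T_i-w_i\|_2^2\le K(1-\beta_2)w_i^2$.

Differentiating gives $\partial_kF=T_k-Z_k\sum_iZ_iU_{ik}$, where

$$
U_{ik}=\sum_{j\le k}b_{ij}(1-\beta_2)\beta_2^{k-j}v_{(j)}^{-3/2}.
$$

Let $w_{ik}$ be the same sum without the factor $v_{(j)}^{-3/2}$. Then $\|U_{ik}\|_4\le Kw_{ik}$, $\sum_kw_{ik}=w_i$ and $w_{ik}\le(1-\beta_2)w_i$. Each $U_{ik}$ is even in every variable, so the terms of the sum over $i$ are orthogonal. Therefore

$$
\mathbb E\|\nabla(F-F_{\rm lin})\|^2\le2\sum_k\|T_k-w_k\|_2^2+K\sum_{i,k}w_{ik}^2\le K(1-\beta_2)\|F_{\rm lin}\|_2^2 .
$$

Since $F-F_{\rm lin}$ is centered, its squared $L^2$ norm obeys the same bound. Thus $\|F\|_2\ge\|F_{\rm lin}\|_2/2$ for $\beta_2$ close to 1. Writing $h(c)=\sum_{n\ge1}h_nc^n$, we obtain $\sum_{n\ge2}nh_n\le K(1-\beta_2)$, which gives both AdamW bounds in Theorem 4. ∎

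## E General Inputs

Let $q_t$ follow (4) with $\rho_j=1$ and constant scale $\sigma_j^2=1/2$. Appendix C gives a steady state with $h(c)=c$, and the proof of Theorem 3 gives $q_t\to\cos\vartheta^*$.

Write $\kappa(x,y)=\langle x,y\rangle/\sqrt{\operatorname{tr}\Sigma^2}$. Draw two independent test inputs $\tilde x_1,\tilde x_2$, independent of training. We show by induction that, conditionally on them, the pairs $(\kappa(\omega_t,\tilde x_i),\kappa(\omega'_t,\tilde x_i))$ converge in law, in probability, to two independent centered Gaussian pairs with variance $s_t^2$ and correlation $q_t$.

**Averages over Inputs:** Assume the claim at time $t$. Let $J(x)\in\{0,1\}$ be a function of the two gates at $x$, and let $p$ be its mean under the limiting Gaussian law. The claim implies

$$
\mathbb E\big[(J(\tilde x_1)-p)(J(\tilde x_2)-p)\mid\tilde x_1,\tilde x_2\big]\to0
$$

in probability. Expanding the square shows that $\mathbb E_x[(J(x)-p)w(x,\tilde x)]\to0$ in $L^2$ for any uniformly bounded weights $w$. With $w=1$, the fraction of disagreeing gates tends to $\arccos(q_t)/\pi$, which is the statement of Theorem 5.

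Now take $w=\min(\kappa^2,L)$. The truncation error is at most $\mathbb E\kappa^4/L$ in $L^1$, and $\mathbb E_x\kappa(x,\tilde x)^2\to1$ by (9). Therefore, in probability,

$$
\mathbb E_x[J(x)\kappa(x,\tilde x_i)^2]\to p. \tag{16}
$$

The matrix $M=\mathbb E_x[J(x)xx^\top]$ satisfies $0\preceq M\preceq\Sigma$, so

$$
\mathbb E\Big(\mathbb E_x[J(x)\kappa(x,\tilde x_1)\kappa(x,\tilde x_2)]\Big)^2=\frac{\mathbb E\operatorname{tr}(M\Sigma M\Sigma)}{(\operatorname{tr}\Sigma^2)^2}\le\frac{\operatorname{tr}\Sigma^4}{(\operatorname{tr}\Sigma^2)^2}\to0. \tag{17}
$$

**Induction:** The case $J=1$ of (16) and (17) needs no induction hypothesis and proves the claim at $t=0$.

Given the past, the test inputs and the current inputs, the four numbers $\kappa(g_t,\tilde x_i),\kappa(g'_t,\tilde x_i)$ are centered Gaussian. Their covariances are batch averages of the integrands in (16) and (17), with mean squared sampling error $O(1/B)$ by (9). They converge to the covariances of two independent pairs with variance $1/2$ and correlation $k_1(q_t)$.

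Removing one step at a time from the joint characteristic function shows that these vectors are asymptotically independent across steps and of the initialization. SGDM is linear, so the claim follows at time $t+1$. ∎

## F Learning at Finite Size

Divide the weights by their initial norm and call the results $w,w'$. Put $s=\|w\|$ and $m=\langle\theta,u\rangle$, define $s',m'$ likewise, and let $q=\langle\theta,\theta'\rangle$.

Let $v=B^{-1}\sum_by_b\mathbf 1\{\langle\theta,x_b\rangle>0\}x_b$. Oddness of the label model gives $\mathbb Ev=\mu u/2$. One step is exactly

$$
w_+=\gamma w+\frac{\epsilon\nu(u-m\theta)+\sqrt{2\epsilon}\,N}{s},\qquad N=\sqrt{2B/C}\,(I-\theta\theta^\top)(v-\mathbb Ev). \tag{18}
$$

**One Step:** Let $\Pi$ project onto a three-dimensional space containing $u,w,w'$. The vector $\Pi(v-\mathbb Ev)$ averages $B$ independent centered sub-Gaussian vectors.

Given the labels and the projected inputs, the remaining $C-3$ coordinates of $(N,N')$ are i.i.d. centered Gaussian pairs. Their covariance matrix is $2/C$ times the empirical second moment matrix of the two gates. The latter has expected diagonal entries $1/2$ and expected off-diagonal entry $k_1(q)/2$.

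By the Hoeffding and Bernstein inequalities, the quantities

$$
\|\Pi N\|,\quad\|\Pi N'\|,\quad\big|\|N\|^2-1\big|,\quad\big|\|N'\|^2-1\big|,\quad|\langle N,N'\rangle-k_1(q)|
$$

are all at most $\epsilon^2$, except with probability $K_\epsilon e^{-c_\epsilon n}$, uniformly in the current state. For small enough $c$, a union bound covers all steps up to $e^{cn}$ with the probability stated in Theorem 6.

On this event, take inner products in (18). While $s,s'$ stay near 1, the vector $(s,s',m,m',q)$ follows an Euler step of size $\epsilon$, with error $O(\epsilon^2)$, for the system

$$
\begin{aligned}
\dot s&=-s+s^{-3},\qquad \dot m=\nu(1-m^2)s^{-2}-ms^{-4},\\
\dot q&=\frac{\nu(m'-mq)}{s^2}+\frac{\nu(m-m'q)}{s'^2}+\frac{2k_1(q)}{s^2s'^2}-q\,(s^{-4}+s'^{-4}).
\end{aligned}
$$

The equations for $s',m'$ are the same as those for $s,m$. The field is smooth where $s,s'>0$ and $|q|<1$.

**The Limiting Flow:** From $(1,1,0,0,0)$, we have $s=s'=1$, and $m=m'$ increases to $m^*=\cos\psi$. Then

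$$
\dot q=2Q(q)-2\nu(m^*-m)(1-q),\qquad Q(q)=\frac{1-q}{\sin^2\psi}-1+k_1(q).
$$

The function $Q$ is strictly convex on $[0,1]$, with $Q(0)>0$, $Q(1)=0$ and $Q'(1)=+\infty$. It has exactly one root $q^*$ in $(0,1)$, and $Q'(q^*)<0$. This root is $\cos\vartheta$ from (10). The solution stays in $[0,q^*]$ and converges to $q^*$.

At the limit, the Jacobian of the five equations is triangular. Its diagonal entries are $-4$ (twice), $-(1+2\nu m^*)$ (twice) and $2Q'(q^*)$, all negative. In a suitable quadratic norm, the Euler map therefore contracts a fixed ball around the limit by a factor $1-c_0\epsilon$, with $c_0>0$ depending only on $\nu$.

By Grönwall's inequality, for small $\epsilon$ the iterates enter this ball within $O(1/\epsilon)$ steps. Their distance $d_t$ to the limit then satisfies $d_{t+1}\le(1-c_0\epsilon)d_t+O(\epsilon^2)$. After $O(\epsilon^{-1}\log\epsilon^{-1})$ further steps it is $O(\epsilon)$, and it stays so. Since $m^*,q^*<1$, the same bound holds for the angles. ∎
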